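# Local Attitude Tracking from Cable Angles without Communication: The Exceptional Role of the Fly-Crane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what remains of the sampled tracking scheme of Rossi et al. when the load stops broadcasting its pose. We study the kinematic model of their four square cable systems, with three to six robots, away from singular configurations and collinear triples of robots. Each robot knows the reference and samples only the angles between its own cables and the load. Tracking is local and up to a common translation, which these angles cannot detect. We show that some finite-gain controller achieves exponential tracking if and only if the reference is persistently exciting. Our main result concerns memoryless controllers whose gains depend continuously on the current reference configuration. If such a controller stabilizes the cable angles at rest and tracks all exciting references in an open set, then the system is the three-robot *Fly-Crane*, and the robots correct radially, up to a locally constant choice of weights and metric. Conversely, we give a radial controller that has these properties on an explicit region, whenever the product of gain and sampling time is below an explicit threshold.

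## 1 Introduction

A team of aerial robots can control the full pose of a platform suspended by six cables [10]. Rossi et al. [8,9] showed that one broadcast of this pose per sample is enough. In their sampled inverse-kinematics controller (SIKM), each robot combines the broadcast with its own cable angles and with a feedforward term computed along the reference.

Other schemes avoid messages between the robots by using further sensors. Force-based controllers use the state of each robot and the force in its cable [4,14]. The recent architecture in [6] tracks the load position using GPS and cable tensions, while the learned policy in [16] observes the load pose. It is natural to ask whether the broadcast in [8] can be removed without adding any sensor.

At rest it cannot, because a rigid displacement of the whole system changes no cable angle. In motion, the feedforward term keeps the position errors of the robots constant. An error that is a rigid rotation of the present formation may deform a later one, and so become visible. This drift is responsible for the minimum gain found in [8]. Without the broadcast, it is the only source of information about the attitude.

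Motion is known to compensate for missing measurements in formation control [11,12]. It is also known that decentralized controllers with time-varying gains can signal through the plant [2], and Khargonekar and Özgüler [7] characterized the periodic linear plants that periodic decentralized controllers can stabilize. Such designs are tailored to one time variation, known in advance. They do not tell whether one fixed law can serve all suitable references, as SIKM does. To our knowledge, this question has not been considered.

### 1.1 Preview of Key Results

We call a controller *silent* if each robot measures only its own cable angles. The following results concern local exponential tracking up to translation, in the kinematic model and under Assumption 1.

- A silent finite-gain controller can track a reference if and only if the reference is exciting (Propositions 1 and 4). Periodicity is not needed. Memoryless gains planned for that reference give doubly exponential convergence.
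- With four, five or six robots, no continuous gain schedule on the configuration both stabilizes the cable angles at rest and tracks all exciting references in an open set. This holds even for arbitrarily small and slow periodic references (Proposition 2).
- With three robots, the correction directions of any such schedule are locally determined by two constant matrices (Proposition 2). In particular, deleting the load term from SIKM never gives such a schedule (Corollary 1).
- Correcting along the lines through the centroid does work for the Fly-Crane. It suffices that $0<kT<1-\sqrt2\,\sigma$, where $k$ is the gain, $T$ is the sampling time and $\sigma$ bounds an explicit asymmetry of the formation (Proposition 3).

### 1.2 Paper Outline

Section 2 gives the model and the excitation condition. Section 3 describes the controllers. Section 4 proves the negative results and Section 5 the positive ones. Section 6 concludes, and Appendix A collects three lemmas.

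## 2 System Model and Problem Formulation

### 2.1 Kinematics of Square Cable Systems

We consider the systems listed in [8, Section 2.2]. There are $N\in\{3,4,5,6\}$ robots. Robot $i$ holds $c_i\in\{1,2\}$ rigid cables, with $\sum_i c_i=6$, so exactly $6-N$ robots hold two cables. The case $N=3$ is the Fly-Crane. The position of robot $i$ is
$$p_i=p_V+R\,\varphi_i(q_i)\in\mathbb R^3 .$$
Here $(p_V,R)$ is the load pose, $q_i\in\mathbb R^{3-c_i}$ collects the cable angles relative to the load, and $\varphi_i$ is a smooth regular parametrization of part of a circle ($c_i=2$) or a sphere ($c_i=1$). We write $q=(q_1,\dots,q_N,p_V,R)$ and $p=(p_1,\dots,p_N)$. As in [8], velocities are commanded directly: $\dot p=u$.

For $x\in\mathbb R^{3N}$, let $\omega\times x=(\omega\times x_i)_i$. We denote by $[a]$ the matrix of $b\mapsto a\times b$. Let $Z=\{(a,\dots,a):a\in\mathbb R^3\}$ be the space of translations and $\Pi$ the orthogonal projector onto $Z^\perp$. The infinitesimal rigid motions form the space
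$$V(p)=\{z+\omega\times p:\ z\in Z,\ \omega\in\mathbb R^3\}.$$
Let $A_i=R\,\partial\varphi_i/\partial q_i$ and $A=\operatorname{diag}(A_i)$. The Jacobian of $q\mapsto p$ is invertible exactly when $\mathbb R^{3N}=\operatorname{Im}A\oplus V(p)$. We call $q$ *admissible* if this holds and no three robots are collinear. There is then a unique matrix $C=C(q)$ with
$$CA=I,\qquad \ker C=V(p).$$

**Assumption 1.** The reference $q^r(t)$ is twice continuously differentiable, and its cable angles and attitude stay in a compact set of admissible values.

Let $e=p-p^r$ and $y=(q_i-q_i^r)_i$. A subscript $h$ denotes time $hT$, and $C_h=C(q^r(hT))$. By the inverse function theorem, compactness and translation invariance, there is $d_0>0$ such that the attitude and cable angles near the reference are smooth functions of $\Pi e$ for $\|\Pi e\|<d_0$. We always work in this neighborhood. There, the joint error in attitude and cable angles is comparable to $\|\Pi e\|$, and, uniformly in $h$,
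$$y_h=C_he_h+O(\|\Pi e_h\|^2).\tag{1}$$

### 2.2 Examples of Exciting References

**Definition 1.** The reference is *exciting* if there are $\ell\in\mathbb N$ and $\delta>0$ such that
$$\max_{h\le s<h+\ell}\|C_sx\|\ge\delta\|\Pi x\|\qquad\text{for all } h\ge 0,\ x\in\mathbb R^{3N}.$$

By compactness, $\|C_sx\|$ is comparable to the distance from $x$ to $V(p^r_s)$. Hence, if the sampled relative positions are periodic, excitation means that $\bigcap_hV(p_h^r)=Z$.

To test this, let $P_{ij}$ be the span of the sampled vectors $p_i^r-p_j^r$. Every $x$ in the intersection satisfies $x_i-x_j\perp P_{ij}$, so a periodic reference is exciting if
$$\text{for some } i,\quad P_{ij}=\mathbb R^3\ \text{ for all } j\ne i.\tag{2}$$
For example, the load may hover while one robot swings through three points of its circle, provided no other robot lies in the plane of that circle. Four non-coplanar points of a sphere also suffice. The swing can be arbitrarily small.

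For $N=3$, the conditions $x_i-x_j\perp p_i-p_j$ characterize $V(p)$. A periodic reference is therefore exciting exactly when the sum $P_{12}^\perp+P_{23}^\perp+P_{31}^\perp$ is direct.

## 3 Control Architectures

We keep the feedforward term and the held correction of SIKM:
$$u_i(t)=\dot p_i^r(t)+v_{i,h}/T,\qquad t\in[hT,(h+1)T).$$
The error then obeys, exactly,
$$e(hT+\tau)=e_h+(\tau/T)\,v_h,\qquad \tau\in[0,T],$$
so it suffices to bound it at the samples. The robots share a clock and the reference. We distinguish three classes of silent controllers.

**Finite-gain control.** The controller is switched on at a sample $h_0$. The correction $v_{i,h}$ is any function of time, of the whole reference and of $y_{i,h_0},\dots,y_{i,h}$, subject to $\|v_h\|\le\gamma\max_{h_0\le s\le h}\|y_s\|$ for a constant $\gamma$.

**Planned control.** Here $v_h=-K_hy_h$, where the gains $K_h=\operatorname{diag}(K_{i,h})$ are bounded and are computed offline from the reference.

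**Scheduled control.** This is planned control with $K_h=K(q^r_h)$, where $K=\operatorname{diag}(K_i)$ is a continuous function that is the same for all references.

**Definition 2.** A controller *tracks* the reference if there are $\Gamma\ge1$, $\rho\in(0,1)$ and $d\in(0,d_0/\Gamma)$ such that, for every $h_0$ and every initial error with $\|\Pi e_{h_0}\|<d$,
$$\|\Pi e_h\|\le\Gamma\rho^{h-h_0}\|\Pi e_{h_0}\|,\qquad h\ge h_0 .$$

The attitude and cable angle errors then vanish exponentially. The corrections are summable, so the load position error tends to a constant. No silent controller can remove this offset for all initial conditions, since translations do not affect $y$.

**Lemma 1.** *A planned controller tracks the reference if and only if*
$$x_{h+1}=(I-K_hC_h)x_h\tag{3}$$
*is uniformly exponentially stable on $\mathbb R^{3N}/Z$.*

**Proof.** The transition matrices $\Phi$ of (3) fix $Z$ pointwise. By (1), for each fixed $H$ and uniformly in $h$,
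$$\Pi e_{h+H}=\Pi\,\Phi(h+H,h)\,\Pi e_h+O(\|\Pi e_h\|^2).\tag{4}$$
If (3) is stable, choose $H$ with $\|\Pi\Phi(h+H,h)\|\le1/4$ for all $h$. Small errors are then halved every $H$ samples and grow by a bounded factor in between. Conversely, scaling the initial error to zero in (4) transfers the bound of Definition 2 to (3). ∎

**Definition 3.** A scheduled controller is *universal* on a nonempty open set $\mathcal U$ of admissible configurations if

(a) it stabilizes the cable angles at rest, that is, $I-C(q)K(q)$ has spectral radius below one for all $q\in\mathcal U$;

(b) it tracks every exciting reference contained in a compact subset of $\mathcal U$.

### 3.1 Proposed Radial Controller

Let $N=3$, so that each $A_i$ is a vector. Set $r_i=p_i-\frac13(p_1+p_2+p_3)$ and $\varrho=\max_i\|r_i\|$. We propose
$$u_i(t)=\dot p^r_i(t)-k\,\frac{r_ir_i^\top}{\varrho^2}A_i\,\big(q_i(hT)-q_i^r(hT)\big),\tag{5}$$
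with $r_i$, $\varrho$ and $A_i$ evaluated at $q^r_h$. Up to scaling, each robot keeps only the radial component of its local SIKM correction.

## 4 Stability Limitations of Silent Control

We first show that excitation cannot be dispensed with.

**Proposition 1.** *Under Assumption 1, a reference tracked by a silent finite-gain controller is exciting.*

**Proof.** Choose $\ell$ with $\Gamma\rho^\ell<1/2$. If the reference is not exciting, then for every $\delta>0$ there are $h_0$ and a unit vector $x\in Z^\perp$ with $\|C_sx\|<\delta$ for $h_0\le s<h_0+\ell$. Start from $e_{h_0}=\eta x$, with $0<\eta<d$. By (1), on this window,
$$\|y_s\|\le\delta\eta+b\,(\eta^2+\|e_s-e_{h_0}\|).$$
The gain bound and induction on $s$ give $\|e_{h_0+\ell}-e_{h_0}\|\le b'(\delta\eta+\eta^2)$. The constants $b,b'$ do not depend on $\delta,\eta,h_0$. For small $\delta$ and $\eta$ we get $\|\Pi e_{h_0+\ell}\|>\eta/2$, a contradiction. ∎

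A universal controller thus tracks every reference in a compact subset of $\mathcal U$ that any silent finite-gain controller could track. Our main result shows how restrictive this is.

**Proposition 2.** *Suppose that a scheduled controller is universal on $\mathcal U$. Then $N=3$. Moreover, near each point of $\mathcal U$ there are constant symmetric $3\times3$ matrices $S\succ0$ and $\Lambda\succeq0$, with $\ker\Lambda=\operatorname{span}\{(1,1,1)\}$, such that*
$$\operatorname{Im}K_i(q)=\operatorname{span}\Big\{S^{-1}\sum_j\Lambda_{ij}\,p_j\Big\},\qquad i=1,2,3.\tag{6}$$
*The same holds if (b) is required only for periodic references whose velocity and acceleration are below any prescribed positive bound.*

Controller (5) corresponds to $S=I$ and $\Lambda=I-\frac13\mathbf 1\mathbf 1^\top$.

Intuitively, a slow loop of the reference acts on the attitude error by a linear map, and the reversed loop acts by its inverse. Neither map may expand, and this forces a conserved quadratic form. The form turns out to be a generalized moment of inertia of the robots, to which a robot with one cable cannot usefully contribute.

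**Proof.** Near the given point, use $p$ as coordinate on a small open ball $U\subset\mathbb R^{3N}$. Every periodic sequence in $U$ is the sampling of a reference made of straight rest-to-rest motions. If $U$ is small enough, all these references meet the prescribed bounds.

*Step 1: products of projectors.* By (a), $CK$ is invertible. Hence $K_i$ has rank $3-c_i$ and $\mathbb R^{3N}=V(p)\oplus\operatorname{Im}K(p)$. The matrix $F=I-KC$ fixes $V(p)$ pointwise and satisfies $FK=K(I-CK)$. Thus $F(p)^s$ tends to the projector $E(p)$ onto $V(p)$ along $\operatorname{Im}K(p)$.

Take $p^1,\dots,p^n\in U$ and the periodic reference that stays $s\ge4$ samples at each of these points in turn. Perturb robot 1 at the first four samples of each period, so that it visits four affinely independent points. The reference is then exciting by (2). By Lemma 1, its transition matrix over one period has spectral radius below one on $\mathbb R^{3N}/Z$. Letting the perturbation vanish, and then $s\to\infty$, we find that
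$$E(p^n)\cdots E(p^1)\ \text{ has spectral radius at most one on } \mathbb R^{3N}/Z.\tag{7}$$

*Step 2: a conserved quadratic form.* Identify $V(p)/Z$ with $\mathbb R^3$ through $\omega\mapsto\omega\times p$. Let $\Theta(p)x=\sum_i\Theta_i(p)x_i$ be the vector $\omega$ that corresponds to $E(p)x$. Then $\Theta$ is continuous and
$$\sum_i\Theta_i=0,\qquad\Theta(p)(\omega\times p)=\omega,\qquad\Theta_iK_i=0.\tag{8}$$
The last identity holds because $K$ is block diagonal. In these coordinates, $E(p')$ maps $V(p)/Z$ to $V(p')/Z$ by
$$\omega\mapsto\omega-\Theta(p')\big(\omega\times(p'-p)\big).$$
Along finer and finer partitions of a polygonal path, the products of these maps converge to the transition matrix of
$$\dot\omega=-\Theta(p)(\omega\times\dot p).\tag{9}$$

The transition matrices of polygonal loops based at the center of $U$ form a group, since reversing a loop inverts its matrix. By (7), they all have spectral radius at most one. By Lemma A.1, they preserve a nonzero positive semidefinite quadratic form.

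Transporting this form by (9) is therefore independent of the path. We obtain forms $G(p,\omega)=\omega^\top G_p\,\omega$, with $0\ne G_p\succeq0$, that are constant along solutions of (9). Transport along radii shows that $G_p$ is continuous. By (9), the derivative of $G$ with respect to $p$ in a direction $\xi\in\mathbb R^{3N}$ is
$$\partial_pG(p,\omega)\,\xi=2\,\omega^\top G_p\,\Theta(p)(\omega\times\xi).\tag{10}$$
In particular, $G$ is continuously differentiable.

*Step 3: the form is a moment of inertia.* In (10), take in turn $\xi$ equal to $\omega$ in block $i$ and zero elsewhere, $\xi\in Z$, and $\xi=p$. With (8), this gives
$$\omega\cdot\partial_{p_i}G=0,\qquad\sum_i\partial_{p_i}G=0,\qquad p\cdot\partial_pG=2G.\tag{11}$$
The first equation is the Killing tensor equation, whose solutions are known to be polynomial [13]. We include the short argument.

Fix $a\in\mathbb R^3$ and put $D=\omega\cdot\partial_{p_i}$, $X=a\cdot\partial_{p_i}$ and $G^{(n)}=(a\cdot\partial_\omega)^nG$. Differentiating $DG=0$ in $\omega$ gives $DG^{(n)}+nXG^{(n-1)}=0$. Since $X$ commutes with $D$ and $G^{(3)}=0$, we get $X^3G=-D^3G^{(3)}/6=0$ in the sense of distributions. As $a$ and $i$ are arbitrary, $G$ is a polynomial in $p$.

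By the last equation in (11), this polynomial is homogeneous of degree two. Write $G=\sum_{i,j}p_i^\top W_{ij}(\omega)\,p_j$ with $W_{ji}=W_{ij}^\top$. The first two equations give $\omega^\top W_{ij}=0$, $W_{ij}\omega=0$ and $\sum_iW_{ij}=0$. By Lemma A.2, $W_{ij}=[\omega]^\top M_{ij}[\omega]$ for unique constant matrices $M_{ij}$. By uniqueness, the block matrix $M=(M_{ij})$ is symmetric and $MZ=0$.

With $Q(x,x')=x^\top Mx'$ and $Q(x)=Q(x,x)$, we have shown that
$$G(p,\omega)=Q(\omega\times p),\qquad M\ne0 .$$
In particular, $Q\ge0$ on $V(p)$ for all $p\in U$.

*Step 4: corrections are $Q$-orthogonal to rigid motions.* Define $3\times3$ matrices $L_i(p)$, linear in $p$, by
$$L_i(p)\,\omega=\sum_jM_{ij}(\omega\times p_j).$$
Comparing the derivative of $Q(\omega\times p)$ with (10) shows that $(L_i-\Theta_i^\top G_p)\omega$ is orthogonal to $\omega\times a$ for all $a$ and $\omega$. Every nonzero $\omega$ is thus an eigenvector, so
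$$L_i(p)-\Theta_i(p)^\top G_p=\lambda_i(p)I\tag{12}$$
for continuous scalars $\lambda_i$. Summing over $i$ gives $\sum_i\lambda_i=0$. Next, multiply (12) by $(\omega'\times p_i)^\top$ on the left and by $\omega$ on the right, and sum over $i$. Both sums on the left equal $\omega'^\top G_p\,\omega$, so $\sum_i\lambda_ip_i=0$.

We claim that every $\lambda_i$ vanishes. If $N\le4$, this follows from affine independence of the $p_i$ on a dense subset of $U$.

Let $N\ge5$ and $c_i=1$. By (8), $\Theta_i$ has rank at most one, so $\lambda_i$ is an eigenvalue of $L_i$ of multiplicity at least two. The traceless part $L^0$ of $L_i$ then has eigenvalues $\nu,\nu,-2\nu$, where $\nu=\lambda_i-\frac13\operatorname{tr}L_i$. Hence
$$f_2:=\nu^2=\tfrac16\operatorname{tr}\big((L^0)^2\big),\qquad f_3:=\nu^3=-\tfrac12\det L^0$$
are homogeneous polynomials in $p$, of degrees two and three, with $f_2^3=f_3^2$. Either $\nu\equiv0$, or unique factorization shows that $f_2$ divides $f_3$ and $\nu=f_3/f_2$. In both cases, $\lambda_i$ is linear in $p$.

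At most one robot has two cables and $\sum_i\lambda_i=0$, so all the $\lambda_i$ are linear. The identity $\sum_i\lambda_i(p)p_i=0$ therefore holds on all of $\mathbb R^{3N}$. It forces $\lambda_i(p)=0$ whenever $p_i$ and some $p_j$ are linearly independent and the other blocks vanish. Such vectors $p$ span $\mathbb R^{3N}$, which proves the claim.

From (8) and (12) we now obtain
$$K_i(p)^\top L_i(p)=0,\qquad p\in U.\tag{13}$$
Thus $V(p)$ and $\operatorname{Im}K(p)$ are $Q$-orthogonal. Also, $\operatorname{rank}L_i(p)\le c_i$ on $U$, and hence on all of $\mathbb R^{3N}$, because minors are polynomials.

*Step 5: positivity.* Let $p,p'\in U$, $E=E(p)$ and $E'=E(p')$. By Step 4, both projectors are self-adjoint for $Q$. For $x,x'\in V(p)$ we have $Q(EE'x,x')=Q(E'x,x')$, which is symmetric in $x,x'$. Therefore $EE'$ induces a self-adjoint operator on the quotient of $V(p)$ by the null space of $Q|_{V(p)}$, where $Q$ is an inner product. Its eigenvalues are at most one by (7). Hence
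$$Q\big((I-E')x\big)=Q(x)-Q(x,E'x)\ge0,\qquad x\in V(p).$$
Take $x=\omega\times p$ and $w=\omega\times(p-p')$. Then $(I-E')w=(I-E')x$, so
$$Q(w)=Q(E'w)+Q\big((I-E')w\big)\ge0 .$$
The differences $p-p'$ fill a neighborhood of zero. It follows that $Q(w)\ge0$ whenever all blocks of $w$ lie in one plane through the origin.

This covers every $w$ with at most two nonzero blocks. Consequently $M_{ii}\succeq0$. Moreover, if $M_{ii}a=0$ and $j\neq i$, then $2t\,a^\top M_{ij}b+b^\top M_{jj}b\ge0$ for all $t$ and $b$, so $a^\top M_{ij}=0$. Equivalently,
$$\operatorname{Im}M_{ij}\subset\operatorname{Im}M_{ii},\qquad\ker M_{ii}\subset\ker M_{ji}.\tag{14}$$

*Step 6: the blocks of $M$.* Let $J$ be the set of $i$ for which $M_{ii}$ is singular. If the only nonzero block of $p$ is $p_i=a$, then $\operatorname{Im}L_i(p)=M_{ii}(a^\perp)$.

Let $i\in J$. Choosing $0\neq a\in\ker M_{ii}$ gives $\operatorname{Im}L_i(p)=\operatorname{Im}M_{ii}$. By (14), this is the largest possible image, so it is attained for a dense set of $p$. By (13) and continuity, $M_{ii}K_i=0$ on $U$. Using (14) again,
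$$M_{ji}K_i=0\qquad\text{for all } i\in J \text{ and all } j.\tag{15}$$

Let $i\notin J$. Then $L_i$ attains rank two, so $c_i=2$ and $\det L_i\equiv0$. For $j\ne i$, put $B=M_{ii}^{-1}M_{ij}$. We have $\det([a]+B[b])=0$ for all $a,b$. If $Y$ is the symmetric part of $B[b]$, this says that
$$\det(Y+[a])=\det Y+a^\top Ya=0\qquad\text{for all } a,$$
so $Y=0$. Thus $x^\top B(b\times x)=0$ for all $x,b\in\mathbb R^3$. Every nonzero $x$ is then an eigenvector of $B^\top$, and $B$ is scalar:
$$M_{ij}=\mu_{ij}M_{ii},\qquad i\notin J.\tag{16}$$
If $j\in J$, then $M_{ij}$ is singular by (14), so $M_{ij}=0$.

*Step 7: conclusion.* Let $i\in J$. By Step 6, $(Mx)_i=\sum_{j\in J}M_{ij}x_j$. By (15), this quantity is conserved by (3) along every reference in $U$. It also vanishes on $Z$. Since the exciting references of Step 1 are tracked, it must vanish identically.

Thus $M$ is supported on the robots outside $J$, all of which hold two cables. There are at least two of them, because $M\ne0$ and $MZ=0$.

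Suppose that there are exactly two, say robots 1 and 2. Then $M_{11}=M_{22}=-M_{12}=:S$. By (13), both $K_1$ and $K_2$ are parallel to $a=S^{-1}(p_1-p_2)$. Let only robot 3 move, periodically, through four affinely independent points. This reference is exciting by (2), but (3) conserves $a\times(x_1-x_2)$ along it. This contradicts (b).

So three robots hold two cables, that is, $N=3$ and $J=\emptyset$. Each block row of $M$ has a nonzero off-diagonal block, so these blocks connect the three robots. By (16) and symmetry, $M=\Lambda\otimes S$ with $S=M_{11}\succ0$. Here $\Lambda\mathbf 1=0$, $\Lambda_{ii}>0$, and $\Lambda\succeq0$ by Step 5.

The vectors $\tilde r_i=\sum_j\Lambda_{ij}p_j$ are nonzero, since the robots are not collinear. As $L_i\omega=S(\omega\times\tilde r_i)$, equation (13) gives (6). Finally, if $\Lambda$ had rank one, the three directions (6) would coincide. Then $\operatorname{Im}K$ would contain a nonzero translation, contrary to Step 1. ∎

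Deleting the load term from SIKM gives, to first order, $K_i=kTA_i$. The next result excludes this choice.

**Corollary 1.** *A scheduled controller with $\operatorname{Im}K_i=\operatorname{Im}A_i$ for all $i$ is not universal on any open set.*

**Proof.** Otherwise $N=3$ and $A_i\parallel S^{-1}\tilde r_i$ on an open set. A small rotation of the whole system about the direction $\tilde r_i$ fixes $\tilde r_i$ and rotates $A_i$. Hence $A_i\parallel\tilde r_i$. Now vary a single angle $q_j$, with $j\ne i$ and $\Lambda_{ij}\ne0$. Then $A_i$ is fixed, while $\tilde r_i$ describes a circular arc, which cannot lie on a line. ∎

**Remark 1 (How tracking fails).** The proof of Proposition 2 uses (b) only in Steps 1 and 7. If a schedule satisfies (a) but violates the conclusion, there is therefore a slow, periodic, exciting reference on which either a Floquet multiplier has modulus greater than one, or a nonzero linear function of $\Pi e$ is conserved.

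## 5 Stability and Convergence Rate for Silent Control

### 5.1 The Radial Controller

We now show that the case left open by Proposition 2 does occur. For $N=3$, with indices modulo 3, define
$$g_i=r_i^\top A_i,\qquad\sigma_i=\frac{(p_{i+1}-p_{i-1})^\top A_i}{3g_i}.$$
Let $\mathcal U_\sigma$ be the set of admissible configurations with $g_i\ne0$ and $|\sigma_i|<\sigma$ for all $i$.

A symmetric Fly-Crane with equal cable angles and $g_i\ne0$ has $\sigma_i=0$, whatever the load pose. In general, swinging robot $i$ changes its squared distances to the other two robots at two rates. The inequality $|\sigma_i|<1/\sqrt2$ says that these rates have the same sign and differ by a factor less than $3+2\sqrt2\approx5.83$.

**Proposition 3.** *Let $N=3$, $0<\sigma<1/\sqrt2$ and*
$$0<kT<1-\sqrt2\,\sigma .$$
*Then controller (5) is universal on $\mathcal U_\sigma$. Along every reference in $\mathcal U_\sigma$, exciting or not, the linearized error $\|\Pi x_h\|$ is nonincreasing.*

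**Proof.** Fix $x$, and let $f_i=g_i(Cx)_i$ and $w=(f_ir_i)_i$. One step of (3) is $x^+=x-\kappa w$, with $\kappa=kT/\varrho^2$.

We have $x-ACx\in V(p)$, so $\Pi(x-ACx)=\omega\times r$ for some $\omega$. This vector is orthogonal to $w$, and hence $w^\top\Pi x=w^\top\Pi ACx$. Since $\sum_jr_j=0$, we also have $r_{j\pm1}^\top A_j=g_j(-1\pm3\sigma_j)/2$. Therefore
$$
\begin{aligned}
w^\top\Pi x&=\|f\|^2-\frac13\sum_{i,j}f_i\,(r_i^\top A_j)(Cx)_j\\
&=\frac12\|f\|^2+\frac16\Big(\sum_jf_j\Big)^2-\frac12\sum_j\sigma_j\chi_j,
\end{aligned}
$$
where $\chi_j=f_j(f_{j+1}-f_{j-1})$. The three numbers $\chi_j$ sum to zero and satisfy $|\chi_j|\le\|f\|^2/\sqrt2$. Thus $\sum_j|\chi_j|=2\max_j|\chi_j|\le\sqrt2\|f\|^2$, and
$$w^\top\Pi x\ge\tfrac12(1-\sqrt2\,\sigma)\|f\|^2 .$$
Together with $\|\Pi w\|\le\varrho\|f\|$, this yields
$$\|\Pi x^+\|^2\le\|\Pi x\|^2-\kappa\,(1-\sqrt2\,\sigma-kT)\,\|f\|^2,$$
which proves monotonicity. On a compact subset of $\mathcal U_\sigma$, it follows that, for some $b_1>0$,
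$$\|\Pi x_{h+1}\|^2\le\|\Pi x_h\|^2-b_1\|C_hx_h\|^2.\tag{17}$$

At rest, (17) implies $(I-CK)^hCx_0=Cx_h\to0$ for all $x_0$. Since $C$ is onto, (a) holds.

For (b), we use the standard excitation argument [1]. Let $\zeta^2=\sum_{s=h}^{h+\ell-1}\|C_sx_s\|^2$. The gains are bounded, so $\|x_s-x_h\|\le b_2\zeta$ on this window. Hence
$$\delta\|\Pi x_h\|\le\max_{h\le s<h+\ell}\|C_sx_h\|\le b_3\zeta,$$
with $b_2,b_3$ independent of $h$. Summing (17) gives
$$\|\Pi x_{h+\ell}\|^2\le\big(1-b_1\delta^2/b_3^2\big)\|\Pi x_h\|^2,$$
and Lemma 1 concludes. ∎

**Remark 2 (Gain and sampling time).** Unlike in [8], there is no minimum gain or maximum sampling time, provided the sampled reference is exciting. There is no conflict, since the limits in [8] concern monotone decrease of the error in configuration coordinates.

**Remark 3 (Angular momentum).** Radial corrections carry no angular momentum about the centroid, so for (5) the transport (9) is Guichardet's connection [5]. Robots that pooled their angles could use the pseudoinverse gain $K=C^\dagger$. This makes $I-KC$ the orthogonal projector onto $V(p)$ and gives (17) for every $N$. The obstruction for $N\ge4$ is thus due to the lack of communication.

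### 5.2 Planned Gains

If the gains may use the future of the reference, all four systems can track. We combine signaling through the plant [2,7] with nullification by memoryless feedback, studied for a single controller in [15].

**Proposition 4.** *Let $N\in\{3,4,5,6\}$. Under Assumption 1, every exciting reference is tracked by a planned controller. With $H=(3N-3)(\ell+N)$, the gains can be chosen so that, for a constant $b$ and all sufficiently small errors,*
$$\|\Pi e_{(n+1)H}\|\le b\,\|\Pi e_{nH}\|^2,\qquad n\in\mathbb N .$$

**Proof.** We first steer one given unit vector $x\in Z^\perp$ to zero under (3), from any starting time and within $\ell+N$ samples.

Take $\delta'$ from Lemma A.3. Call robot $i$ *awake* at sample $s$ if its linearized reading $\bar y_i=(C_sx_s)_i$ has norm at least $\min\{1,\delta,\delta'\}/\sqrt N$. An awake robot can reach any chosen $x_i^+$ with the gain
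$$K_{i,s}=(x_{i,s}-x_i^+)\,\bar y_i^\top/\|\bar y_i\|^2 .$$
The other robots use zero gain. By excitation, some robot is awake within the first $\ell$ samples.

Suppose that the awake set $\mathcal A$ and its complement $\mathcal B$ are both nonempty at sample $s$. Partition $C_{s+1}$ accordingly. Let $x_{\mathcal A}^+$ be a unit vector on which $C_{\mathcal{BA}}$ attains its norm. For a suitable choice of its sign,
$$\|C_{\mathcal{BB}}\,x_{\mathcal B}+C_{\mathcal{BA}}\,x^+_{\mathcal A}\|\ge\delta',$$
so a robot in $\mathcal B$ is awake at sample $s+1$.

Next, add to each $x_i^+$, $i\in\mathcal A$, a vector $A_ia_i$, with $A_i$ evaluated at $q^r_{s+1}$. Since $CA=I$, this changes the next reading of robot $i$ by $a_i$ and changes no other reading. Choose $a_i$ so that this reading has unit norm. The awake set then grows strictly.

After at most $N-1$ such steps all robots are awake, and in one more step they all move to zero. All states and gains in this construction are bounded independently of $x$ and of the starting time.

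Now split each block of $H$ samples into $3N-3$ intervals of length $\ell+N$, and fix a basis of $Z^\perp$. On the $j$-th interval, apply the construction to the normalized projection on $Z^\perp$ of the current image of the $j$-th basis vector. Use zero gains if this projection vanishes. Every step fixes $Z$ pointwise, so the image enters $Z$ and stays there. Hence $\Pi\Phi((n+1)H,nH)=0$, with bounded gains. Lemma 1 and (4) give the claims. ∎

## 6 Conclusions and Future Work

In this paper, we showed that motion can replace the broadcast for local attitude tracking with finite gain exactly when the reference is exciting. With gains planned for the reference, this holds for all four square cable systems. With a single memoryless schedule that stabilizes the cable angles at rest, it is possible only for the Fly-Crane, and only along the directions (6).

The analysis is kinematic and noise-free, and we have not estimated regions of attraction. These may be small for the planned gains, whose transients can be large. It remains open whether universal controllers exist near all admissible Fly-Crane configurations, and whether controllers with memory can serve all exciting references without preview when $N\ge4$.

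## Appendix A: Useful Lemmas

The first lemma is a known fact about distal linear groups [3]. We prove it for completeness.

**Lemma A.1.** *A subgroup of $GL_3(\mathbb R)$ whose elements have spectral radius at most one preserves a nonzero positive semidefinite quadratic form.*

**Proof.** Pass to the quotient by a maximal proper invariant subspace, on which the group acts irreducibly. Its linear span is then a simple algebra, by Wedderburn's theorem. The radical of the form $(X,Y)\mapsto\operatorname{tr}(XY)$ is a two-sided ideal that does not contain $I$, so it is zero.

Choose a basis $Y_1,\dots,Y_m$ of the algebra among the group elements. Every group element $X$ satisfies $|\operatorname{tr}(XY_j)|\le3$ for all $j$, so the group is bounded. Its closure is a compact group and preserves an inner product. Pull this inner product back to $\mathbb R^3$. ∎

**Lemma A.2.** *Let $W(\omega)$ be a $3\times3$ matrix of quadratic forms with $W\omega=0$ and $\omega^\top W=0$. Then $W=[\omega]^\top M[\omega]$ for a unique constant matrix $M$.*

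**Proof.** We use the exactness of the Koszul complex: a polynomial vector field orthogonal to $\omega$ is the cross product of $\omega$ with a polynomial field, and one parallel to $\omega$ is a polynomial multiple of $\omega$.

Applied to the rows of $W$, this gives $W=P[\omega]$ with $P$ linear in $\omega$. From $\omega^\top P[\omega]=0$ we get $\omega^\top P=(b^\top\omega)\,\omega^\top$ for a constant $b$. Replacing $P$ by $P-b\omega^\top$ preserves $W$ and makes $\omega^\top P=0$. Applying the same fact to the columns of $P$ gives $P=[\omega]^\top M$.

For uniqueness, note that any two vectors $a,a'$ are orthogonal to a common $\omega\ne0$. Hence $[\omega]^\top M[\omega]\equiv0$ implies $a^\top Ma'=0$. ∎

**Lemma A.3.** *Under Assumption 1, there is $\delta'>0$ with the following property. For every $h$ and every partition of the robots into nonempty sets $\mathcal A,\mathcal B$, the block $C_{\mathcal{BA}}$ of $C_h$ that maps displacements of $\mathcal A$ to readings of $\mathcal B$ has norm at least $\delta'$.*

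**Proof.** By compactness, it suffices to exclude $C_{\mathcal{BA}}=0$ at an admissible configuration. In that case, $C_{\mathcal{BB}}$ annihilates the restriction of $V(p)$ to $\mathcal B$. This restriction has dimension 3, 5 or 6 when $\mathcal B$ has one, two, or at least three robots, respectively.

On the other hand, $CA=I$ shows that $C_{\mathcal{BB}}$ is onto, so its kernel has dimension $\sum_{i\in\mathcal B}c_i$. In the three cases this is at most 2, 4 and 5, a contradiction. ∎
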